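# Iterative Decoding of Convolutional LDGM Codes: A Coding Theorem and a Gap to Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhu and Ma proved that one linear code can carry a Bernoulli source over a binary-input output-symmetric (BIOS) channel at any rate below the system capacity $R^*$, if decoding complexity is unrestricted. For iterative decoding they proposed convolutional low density generator matrix (LDGM) codes, which they simulated about 1 dB from this limit. We bound the belief propagation (BP) threshold of their independent-column ensemble from both sides, for large block size and a freely chosen encoding memory $\nu$. For every Bernoulli source and BIOS channel with $0<R^*<\infty$, sliding-window BP with delay $2\nu$ has threshold at least $R^*-\min\{R^*/3,\,1/2,\,2/R^*\}$. At the rates we guarantee, its bit-error rate (BER) for large $\nu$ is within a factor $1+e^{-c\nu}$ of their genie-aided lower bound. In general, however, no memory closes the gap. For the uniform source with punctured systematic bits, the threshold on every binary erasure channel is at most $R^*/(1+2\cdot10^{-6})$.

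## I. Introduction

Joint source-channel coding (JSCC) lets one encoder both compress a source and protect it against noise. Wang, Zhu and Ma [1] gave a framework for linear JSCC in which the systematic bits and the parity-check bits pass through different channels. They proved that Bernoulli generator matrix codes reach the system capacity. Since that decoder is impractical, they turned to convolutional LDGM codes, in which each transmitted bit is the sum of one bit from each of the last $\nu+1$ source blocks. Their simulations show a waterfall about 1 dB from the limit and an error floor close to a genie-aided bound. Neither observation is proved there.

These codes descend from block Markov superposition transmission [2]. Coding theorems for related ensembles [3], [4], [5] assume unrestricted decoding, while iterative thresholds have been estimated numerically [6]. Threshold saturation is proved for spatially coupled codes whose edges are spread at random over a width that is large compared with the degrees [7], [8], [9]. Those theorems do not apply to [1], where the width equals the check degree and every check has exactly one edge in each block. For coupled ensembles of fixed degree and width, tiny obstructions to saturation, called wiggles, were observed numerically in [7].

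In this paper, we ask how far the codes of [1] can be improved by increasing their block size and memory. We prove a BP coding theorem whose loss vanishes as the source becomes sparse, and we show that the predicted error floor is asymptotically exact. We also prove that an obstruction survives as $\nu\to\infty$, so the ensemble is not capacity-achieving under BP.

The coding theorem uses the potential function and shift argument of [9], [10], with an induction over windows as in [11]. The shift error does not vanish as $\nu$ grows, and the new step is to bound it independently of $\nu$.

Section II describes the model and states the results. Section III proves the coding theorem, Section IV proves the converse, and Section V concludes. Logarithms are natural. BSC and BEC denote the binary symmetric and binary erasure channels.

## II. System Model and Problem Statement

### A. Convolutional LDGM Codes

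A Bernoulli($\theta$) source emits blocks $\boldsymbol u^{(0)},\dots,\boldsymbol u^{(L-1)}\in\mathbb F_2^k$. All other blocks are zero. In slot $t$, for $0\le t<L+\nu$, the encoder outputs
$$\boldsymbol c^{(t)}=\sum_{i=0}^{\nu}\boldsymbol u^{(t-i)}\mathbf S_i .$$
The columns of the $k\times m$ matrices $\mathbf S_i$ are independent and uniform among the vectors of weight one. We do not treat the variant of [1] built from permutation matrices.

The parity-check bits pass through a BIOS channel $W$ of capacity $C>0$. Each source bit $U$ may also be observed through another BIOS channel, with output $V$. In the *punctured* case simulated in [1], $V$ is constant. Assume that $H=H(U|V)>0$. The system capacity is
$$R^*=C/H .$$
We let $k\to\infty$ with $k/m\to R$, and write $N=1/R$.

The sliding-window decoder works in stages $r=0,\dots,L-1$. At stage $r$, it runs $\ell$ BP iterations on the source and check slots $r,\dots,r+2\nu$, and then decides slot $r$. Earlier source slots keep sending their last extrinsic messages.

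Let $\mathrm{BER}(\nu,\ell,L)$ be the limit of the ensemble-average BER as $k\to\infty$. A rate is *achievable* if
$$\inf_{\nu,\ell}\ \sup_L\ \mathrm{BER}(\nu,\ell,L)=0.$$
The threshold $R_{\rm BP}$ is the supremum of the achievable rates.

### B. Density Evolution

We identify a BIOS channel $x$ with the law of $D=|P(0|Y)-P(1|Y)|$ under a uniform input. Thus $\delta_1$ is the perfect channel and $\delta_0$ is the useless one. Define
$$M_n(x)=\mathbf E D^{2n},\qquad Z(x)=\mathbf E\sqrt{1-D^2},\qquad P_e(x)=\tfrac12\mathbf E(1-D).$$
Write $\circledast$ and $\boxtimes$ for channel combining at bit nodes and check nodes. Write $x\preceq x'$ if $x$ is degraded with respect to $x'$. We use the following standard facts [9], [12].

- Both operations are weakly continuous and preserve $\preceq$. Monotone sequences of channels converge, and each $M_n$ is increasing in $\preceq$.
- $M_n$ is multiplicative under $\boxtimes$, and $Z$ is multiplicative under $\circledast$.
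- The capacity is $C(x)=\sum_{n\ge1}c_nM_n(x)$, where $c_n=1/(2n(2n-1))$ and $\sum_n c_n=\ln2$.
- $C(x\circledast y)+C(x\boxtimes y)=C(x)+C(y)$.
- $P_e\le Z$ and $1-M_1\le Z\le1-M_1/2$.

For a finite measure $\mu$ on $[0,1]$ of total mass $|\mu|$, let
$$\mathrm{Po}(\mu)=e^{-|\mu|}\sum_{j\ge0}\mu^{\circledast j}/j!$$
be the channel that gives a Poisson number of independent observations. Extend $M_n$ linearly to measures. Then $Z(\mathrm{Po}(\mu))\le e^{-M_1(\mu)/2}$. We order measures by adding mass at $0$ until their masses agree and then normalizing. With this convention, $\mathrm{Po}$ preserves the order.

Adding a known uniform dither turns the biased source into a uniform source observed through $\mathrm{BSC}(\theta)$. Let $B$ be the combination of this observation with $V$, and put
$$w_n=M_n(W)>0,\qquad b_n=1-M_n(B)>0 .$$
Then $C=\sum_nc_nw_n$ and $H=\sum_nc_nb_n$.

Apart from termination, the decoding graph covers the random graph in which $m$ checks each choose $\nu+1$ independent neighbors among $k$ bits. Its bounded-depth neighborhoods therefore converge to Poisson trees. A bit in slot $s$ has Poisson($N$) further checks in each of the slots $s,\dots,s+\nu$. If $x_s$ describes the messages leaving source slot $s$, one iteration is
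$$y_{t,s}=W\boxtimes\mathop{\boxtimes}_{\substack{t-\nu\le j\le t\\ j\ne s}}x_j,\qquad \mu_s=N\sum_t y_{t,s},\qquad x_s\leftarrow B\circledast\mathrm{Po}(\mu_s).\tag{1}$$
Here $t$ ranges over the active check slots in $[s,s+\nu]$.

A genie who reveals all other source bits leaves the error probability
$$P_\nu=P_e(x^*),\qquad x^*=B\circledast\mathrm{Po}\big(N(\nu+1)W\big).$$
For the punctured code on the Gaussian channel, $P_\nu$ is the lower bound of [1, Theorem 3], averaged over the row weights. It is positive and tends to zero as $\nu\to\infty$.

### C. Main Results

Define
$$\Gamma=\sum_{n\ge1}c_nw_n\Big(\frac{b_n}{2}-\frac{b_n^2}{6}\Big),\qquad \gamma=\min\Big\{1,\frac{13}{6R}\Big\}.$$

*Theorem 1:* Suppose that
$$RH<C-\gamma\Gamma.\tag{2}$$
Then there is $c>0$ such that, for all sufficiently large $\nu$, all $\ell\ge\ell_0(\nu)$ and all $L$,
$$P_\nu\le\mathrm{BER}(\nu,\ell,L)\le(1+e^{-c\nu})P_\nu .$$
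Consequently,
$$R_{\rm BP}\ \ge\ R^*-\min\Big\{\frac{R^*}{3},\ \frac12,\ \frac{2}{R^*}\Big\}.\tag{3}$$

For the converse, let $\tau(x)=1-2P_e(x)$. In the punctured case, $\tau(B)=|1-2\theta|$.

*Theorem 2:* Suppose that $\tau(B)\le2\cdot10^{-7}$ and $R\ge\tau(W)/1.000002$. Then, for all $\nu\ge20$, all $L\ge2\nu+37$ and all $\ell$,
$$\mathrm{BER}(\nu,\ell,L)\ge0.49\,(1-36/L).$$
The same bound holds for every decoder that decides each bit from the observations within a graph distance independent of $k$.

Consequently, if $\tau(B)\le2\cdot10^{-7}$, then $R_{\rm BP}\le R^*/1.000002$ on every BEC, and $R_{\rm BP}<R^*$ on every BIOS channel whose capacity is at least $1-10^{-6}$ bit.

*Remarks:*

- For a fixed channel and $\theta\to0$, we have $R^*\to\infty$. By (3), the rate loss tends to zero even in absolute terms, and the relative loss is $O(H^2)$.
- Let $I(p)=\sum_nc_nw_n\big(1-(1-2p)^{2n}\big)$ be the mutual information of $W$ with a Bernoulli($p$) input. In the punctured case,
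$$\Gamma=\tfrac16\big[I(\theta)+I(2\theta(1-\theta))\big].$$
- The comparison in [1] uses $\theta=0.04$, $R=1$ and the Gaussian channel. Numerically, (2) then holds from about 0.5 dB above the system capacity limit. This guarantee is for $k\to\infty$, whereas that simulation has $k=1024$.

## III. Coding Theorem for Iterative Decoding

### A. The Potential of a Bit Node

For a finite measure $\mu$ and a bounded sequence $v=(v_n)$, define
$$Q_n(\mu)=M_n(B\circledast\mathrm{Po}(\mu)),\qquad J(\mu)=C(B\circledast\mathrm{Po}(\mu)),$$
$$\langle\mu,v\rangle=\sum_nc_nM_n(\mu)v_n,\qquad g(\mu)=J(\mu)-\langle\mu,1-Q(\mu)\rangle .$$
Inequalities between sequences are componentwise.

*Lemma 1:* We have $\ln2-H\le g\le\ln2$. For $\mu\preceq\mu'$, the quantity
$$E=g(\mu')-g(\mu)-\langle\mu,Q(\mu')-Q(\mu)\rangle$$
is nonnegative. Suppose also that $\mu'=\lambda+Ny$, where $y$ is a channel and $\lambda\preceq\mu$. Then
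$$1-Q(\mu')\ge e^{-N}\big(1-Q(\mu)\big),\tag{4}$$
$$E\ge\big\langle\omega Ny-(\mu-\lambda),\ Q(\mu')-Q(\lambda)\big\rangle,\tag{5}$$
where
$$\omega=\frac1N-\frac1{e^N-1}\ge\frac12-\frac N{12}.$$

*Proof:* The capacity identities give
$$C(x\circledast y)-C(x)=\sum_nc_nM_n(y)\big(1-M_n(x)\big).$$
Differentiating the Poisson series along $\mu^u=\mu+u(\mu'-\mu)$ therefore yields
$$\frac{d}{du}J(\mu^u)=\langle\mu'-\mu,1-Q(\mu^u)\rangle.\tag{6}$$
Since $\mu\preceq\mu^u\preceq\mu'$, we obtain
$$\langle\mu'-\mu,1-Q(\mu')\rangle\le J(\mu')-J(\mu)\le\langle\mu'-\mu,1-Q(\mu)\rangle.\tag{7}$$
Taking $\mu=0$ gives $g\ge J(0)=\ln2-H$, and clearly $g\le J\le\ln2$. Moreover,
$$E=J(\mu')-J(\mu)-\langle\mu'-\mu,1-Q(\mu')\rangle\ge0 .$$

With probability $e^{-N}$, the term $Ny$ supplies no observation. Hence $1-Q(\mu')\ge e^{-N}(1-Q(\lambda))$, which implies (4).

A Poisson variable conditioned to be positive is stochastically increasing in its parameter. Thus, for $0\le u\le1$,
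$$Q(\lambda+uNy)-Q(\lambda)\le\frac{1-e^{-uN}}{1-e^{-N}}\big(Q(\mu')-Q(\lambda)\big).$$
The fraction has integral $1-\omega$ over $[0,1]$. By (6),
$$J(\mu')-J(\lambda)\ge\langle Ny,1-Q(\mu')\rangle+\omega\langle Ny,Q(\mu')-Q(\lambda)\rangle .$$
By (7), $J(\mu)-J(\lambda)\le\langle\mu-\lambda,1-Q(\lambda)\rangle$. Subtracting proves (5). The bound on $\omega$ follows from $\coth z\le1/z+z/3$ at $z=N/2$. $\square$

### B. The Error of a Discrete Shift

Let $(q_s)_{s\in\mathbb Z}$ be a nonincreasing sequence in $(0,1]$, and put $\epsilon_s=1-q_s$. Call it a *front* if $\sum_{s<0}\epsilon_s<\infty$ and some $\epsilon_s$ is positive. Define
$$\Delta_s=q_{s-1}-q_s,\qquad P_t=\prod_{j\le t}q_j,\qquad T_s=\sum_{t\ge s}\ \prod_{j=s+1}^{t}q_j,$$
$$A=\sum_s\Delta_sP_{s-1}T_s,\qquad A'=\sum_s\Delta_sP_{s-2}.$$

*Lemma 2:* If a front satisfies $\epsilon_s\le b\le1$ for all $s$, then
$$1-A\le\frac b2-\frac{b^2}6\qquad\text{and}\qquad 1-A\le\frac{A'}2 .$$

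*Proof:* Telescoping gives
$$\epsilon_t=\sum_{s\le t}\Delta_s,\qquad P_{r-1}=\sum_{t\ge r}P_{t-1}\epsilon_t,\qquad 1=\sum_tP_{t-1}\epsilon_t.\tag{8}$$
Since $A=\sum_{s\le t}\Delta_sP_{t-1}q_t/q_s$, it follows that
$$1-A=\sum_{s<t}\Delta_sP_{t-1}\frac{q_s-q_t}{q_s}.\tag{9}$$

Put $a=1-b$. From $\epsilon_t\le b$ we get $q_s-q_t\le\epsilon_t(q_s-a)/b$. Sum over $t$ by (8), and use $P_{s-1}\le q_{s-1}$. This gives
$$1-A\le\frac1b\sum_s\Delta_sq_{s-1}(q_s-a)\le\frac1b\int_a^1q(q-a)\,dq=\frac b2-\frac{b^2}6 .$$
To check the middle step, write $u=q_s-a$ and $v=q_{s-1}-a$. The mean of $q(q-a)$ over $[q_s,q_{s-1}]$ is $a(u+v)/2+(u^2+uv+v^2)/3$, which is at least $au+uv$.

For the second bound, write $P_{r-2}=P_{r-1}/q_{r-1}$ and apply (8):
$$A'=\sum_tP_{t-1}\sum_{r,s\le t}\frac{\Delta_s\Delta_r}{q_{r-1}}
=\sum_{s\le t}\Delta_sP_{t-1}\bigg[\sum_{s<r\le t}\frac{\Delta_r}{q_{r-1}}+\frac{q_{s-1}-q_t}{q_{s-1}}\bigg].$$
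The last term collects the pairs with $r\le s$, after exchanging the two indices. Each of the two terms in the bracket is at least $(q_s-q_t)/q_s$. Comparison with (9) gives $A'\ge2(1-A)$. $\square$

### C. Decoding One Window

Consider the following auxiliary case of (1). The active slots are $0,\dots,2\nu$, the channel is $W\boxtimes\mathrm{BSC}(1/\nu)$, and $x_s=\delta_1$ for $s<0$. Starting from $x_s=B$ in the active slots, the iterates increase to a fixed point.

*Lemma 3:* Under (2), there is $c'>0$ such that, for all large $\nu$, this fixed point satisfies $Z(x_s)\le e^{-c'\nu}$ for $0\le s\le\nu$.

*Proof:* If $x_{s-1}\succeq x_s$ for all $s$, then $y_{t-1,s-1}\succeq y_{t,s}$, and hence $\mu_{s-1}\succeq\mu_s$. By induction over the iterations, both $x_s$ and $\mu_s$ are nonincreasing in $s$ at the fixed point.

Let $t_0$ be the first $t\in[0,2\nu]$ with
$$\prod_{j=t-\nu}^tM_1(x_j)<\frac12,$$
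and let $t_0=2\nu+1$ if there is none. For large $\nu$ and $t<t_0$, we have $M_1(y_{t,s})\ge w_1/4$. With $\rho=Nw_1/8$, this gives
$$1-M_1(x_s)\le Z(x_s)\le e^{-\rho\min\{t_0-s,\,\nu\}},\qquad s\le\min\{t_0,2\nu\}.\tag{10}$$
The lemma follows if $t_0\ge3\nu/2$ for all large $\nu$. Suppose instead that $t_0<3\nu/2$ for infinitely many $\nu$.

*Step 1: a limiting front.* Pass to a subsequence on which $t_0$ is constant or tends to infinity. Renumber the slots so that $t_0$ becomes $0$. Along a further subsequence, $M_n(x_s)$ converges to a limit $q_{s,n}$ for every $s\in\mathbb Z$ and $n\ge1$. We use the notation of Section III-B for each $n$, often omitting this index.

We have $1-M_n\le n(1-M_1)$. Hence (10) shows that $\sum_{s<0}\epsilon_{s,n}<\infty$, and that $\prod_{j=t-\nu}^tM_n(x_j)\to P_{t,n}$ for each fixed $t$.

By the choice of $t_0$, we have $\sum_{j=-\nu}^0(1-M_1(x_j))>1/2$. By (10), the terms with $j<-K$ contribute less than $1/4$, for some $K$ independent of $\nu$. Monotonicity then gives
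$$M_n(x_j)\le M_1(x_0)\le1-\frac1{4(K+1)}\qquad(j\ge0).$$
Thus, for fixed $s$, the moments $M_n(y_{t,s})$ decay geometrically in $t$, uniformly in $n$ and $\nu$. We may therefore pass to the limit in sums over $t$, and in sums over $n$ weighted by $c_n$. In particular,
$$M_n(\mu_s)\to Nw_nP_{s-1}T_s .\tag{11}$$

Using only one check in slot $s$, when there is one, gives $q_{s,n}\ge(1-e^{-N})w_nP_{s-1,n}$. Since $P_{t,n}>0$ for very negative $t$, induction shows that every $q_{s,n}$ is positive. So $(q_{s,n})_s$ is a front. It satisfies $\epsilon_{s,n}\le b_n$, because $x_s\succeq B$.

*Step 2: the potential drop at one slot.* Put $g_s=g(\mu_s)$ for active slots, and $g_s=\ln2$ to their left. Let $\beta=(1-\gamma)/2$. We claim that, for each fixed $s$,
$$\liminf_{\nu}\,(g_{s-1}-g_s)\ge N\sum_nc_nw_n\Delta_s\big(P_{s-1}T_s+\beta P_{s-2}\big).\tag{12}$$

First let $s-1$ and $s$ both be active. Apply Lemma 1 with $\mu=\mu_s$ and $\mu'=\mu_{s-1}$. If $\beta=0$, then (12) follows from $E\ge0$ and (11).

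Otherwise $\beta=\frac12-\frac{13N}{12}$. Take $y=y_{s-1,s-1}$ and $\lambda=\mu_{s-1}-Ny$. Every check slot $t$ contributing to $\lambda$ involves both source slots, and $y_{t,s-1}\preceq y_{t,s}$. Thus $\lambda\preceq\mu_s$. As in (11),
$$M_n(Ny)\to Nw_nP_{s-2},\qquad M_n(\mu_s-\lambda)\to Nw_nP_{s-2}\Delta_sT_s .$$
By (4), $\Delta_s\le(1-e^{-N})\epsilon_s\le N\epsilon_s$. Monotonicity gives $\epsilon_sT_s\le1$, so $\Delta_sT_s\le N$.

The limiting $n$th moment of the first argument in (5) is therefore at least
$$Nw_nP_{s-2}(\omega-N)\ge\beta Nw_nP_{s-2}\ge0.$$
The second argument in (5) lies between $Q(\mu_{s-1})-Q(\mu_s)$ and $1$. Together with (11), this proves (12).

If $s$ is the first active slot, the definition of $g$ gives
$$g_{s-1}-g_s=\langle\mu_s,1-Q(\mu_s)\rangle+\sum_nc_n\big(1-Q_n(\mu_s)\big).$$
This implies (12), since $N\beta\le1$. Further to the left, both sides of (12) vanish.

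*Step 3: summation.* Sum (12) over a finite interval. The differences telescope to at most $H$, by Lemma 1. Let the interval increase to $\mathbb Z$ and apply both parts of Lemma 2:
$$\begin{aligned}
H&\ge N\sum_nc_nw_n(A_n+\beta A_n')\\
&\ge N\sum_nc_nw_n\big(1-\gamma(1-A_n)\big)\ \ge\ N(C-\gamma\Gamma).
\end{aligned}$$
This contradicts (2). $\square$

### D. Proof of Theorem 1

Put $\delta=2e^{-c'\nu}$, and take $\nu$ so large that $\nu\delta\le1/\nu$. By Lemma 3 and continuity, finitely many auxiliary iterations give $Z(x_s)\le\delta$ for $s\le\nu$. Let $\ell$ exceed this number.

Suppose that all messages frozen before stage $r$ have $Z\le\delta$. Taking hard decisions shows that each is at least as good as $\mathrm{BSC}(\delta)$. At most $\nu$ of them enter a check, so their combination is at least as good as $\mathrm{BSC}(1/\nu)$. Stage $r$ therefore dominates the auxiliary recursion, iteration by iteration. Known termination blocks only improve it.

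Hence all slots up to $r+\nu$ have $Z\le\delta$, both before and after the last iteration. By induction, this holds at every stage.

Let $x$ be the channel used for the decision in slot $r$, and put $\Lambda=N(\nu+1)$. Then
$$B\circledast\mathrm{Po}\big(\Lambda\,(W\boxtimes\mathrm{BSC}(\nu\delta))\big)\preceq x\preceq x^* .$$
We have $Z(\mathrm{Po}(\Lambda W))=e^{-\Lambda(1-Z(W))}$ and $Z(W\boxtimes\mathrm{BSC}(p))\le Z(W)+2\sqrt p$. For large $\nu$, these give
$$Z(x)\le e^{2\Lambda\sqrt{\nu\delta}}Z(x^*)\le(1+\kappa^2)Z(x^*),\qquad\kappa=e^{-c'\nu/6}\le\tfrac12.\tag{13}$$

We now convert (13) into a bound on error probabilities. On $[-1,1]$, define
$$\phi(u)=\begin{cases}1-\kappa/2-u^2/(2\kappa),&|u|\le\kappa,\\ 1-|u|,&|u|>\kappa.\end{cases}$$
Then $\phi(u)\le1-|u|\le\phi(u)+\kappa\sqrt{1-u^2}$, and the function $\kappa^{-1}\sqrt{1-u^2}-\phi(u)$ is concave. By Jensen's inequality for the signed posterior bias, its expectation under $x$ is at least its expectation under $x^*$. Therefore
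$$2\big(P_e(x)-P_e(x^*)\big)\le\frac{Z(x)-Z(x^*)}{\kappa}+\kappa Z(x)\le3\kappa Z(x^*).\tag{14}$$

For a fixed BIOS channel $v$ with $Z(v)>0$, Chernoff's theorem [13] states that $P_e(v^{\circledast j})=Z(v)^je^{o(j)}$. Apply it with $v=\mathrm{Po}(NW)$ and $j=\nu+1$. We also have $P_e(B\circledast v')\ge2P_e(B)P_e(v')$ for every channel $v'$, since the minimum of two products is at least the product of the minima. As $P_e(B)>0$, we obtain
$$P_\nu\ge Z(x^*)e^{-o(\nu)}.$$
Together with (14), this proves the upper bound on the BER. The lower bound follows from $x\preceq x^*$.

Finally, $b/2-b^2/6\le\min\{1/3,\,b/2\}$ on $[0,1]$, so
$$\Gamma/H\le\min\{R^*/3,\,1/2\}.$$
This gives the first two bounds in (3). The third matters only for $R^*>4$. In that case $R=R^*-2/R^*$ exceeds $7R^*/8$, and it satisfies (2) because
$$\gamma\Gamma/H\le\frac{13}{12R}<\frac2{R^*}.\qquad\square$$

The earlier ensemble of [3] allows zero columns, which [1] excludes. Restoring them makes the loss arbitrarily small, as one would expect from [8], [9]. Theorem 1 gives an explicit bound.

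*Corollary 1:* Keep each column of each $\mathbf S_i$ independently with probability $\eta\in(0,1]$, and set it to zero otherwise. Then every positive rate $R<R^*-\eta/2$ is achievable.

*Proof:* A missing neighbor acts as a perfectly known bit. Thus $(1-\eta)\delta_1+\eta x_s$ obeys (1), with $N$ replaced by $\eta N$ and $B$ by $(1-\eta)\delta_1+\eta B$. This system has rate $R/\eta$ and system capacity $R^*/\eta$. It satisfies (2), since $R/\eta<R^*/\eta-1/2$. Its BER is $\eta$ times the true BER. $\square$

## IV. A Gap to Capacity for Every Memory

### A. A Blocking Profile

We construct a profile that density evolution cannot cross. Let $p_{-1}=1.000002$. Take $p_0,\dots,p_{17}$ from Table I, and put $p_s=10^{-4}p_{s-1}$ for $s\ge18$. For $s\ge0$, define
$$\bar q_s=\frac{p_s}{p_{s-1}},\qquad z_s=\frac1{\bar q_s}\sum_{t\ge s}p_t .$$

**Table I.** The values $p_s$ are exact. The last two columns are rounded to eight decimal places.

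| $s$ | $p_s$ | $1-\bar q_s$ | $e^{-z_s}$ |
|---|---|---|---|
| 0 | 1.0000012 | 0.00000080 | 0.00000127 |
| 1 | 0.9999978 | 0.00000340 | 0.00000346 |
| 2 | 0.9999885 | 0.00000930 | 0.00000940 |
| 3 | 0.9999630 | 0.00002550 | 0.00002555 |
| 4 | 0.9998937 | 0.00006930 | 0.00006941 |
| 5 | 0.9997053 | 0.00018842 | 0.00018849 |
| 6 | 0.9991945 | 0.00051095 | 0.00051105 |
| 7 | 0.9978149 | 0.00138071 | 0.00138084 |
| 8 | 0.9941211 | 0.00370189 | 0.00370199 |
| 9 | 0.9844163 | 0.00976219 | 0.00976229 |
| 10 | 0.9598742 | 0.02493061 | 0.02493069 |
| 11 | 0.9020289 | 0.06026342 | 0.06026355 |
| 12 | 0.7808512 | 0.13433904 | 0.13433913 |
| 13 | 0.5702262 | 0.26973769 | 0.26973787 |
| 14 | 0.2980715 | 0.47727498 | 0.47727514 |
| 15 | 0.0820262 | 0.72481032 | 0.72481057 |
| 16 | 0.0065000 | 0.92075703 | 0.92075730 |
| 17 | 0.0000422 | 0.99350769 | 0.99352043 |

*Lemma 4:* For every $s\ge0$,
$$1-\bar q_s\le(1-2.5\cdot10^{-7})\,e^{-z_s}.$$

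*Proof:* The tail sum is $\sum_{t\ge18}p_t=p_{17}/9999$, so each row of Table I needs only one exponential of an explicit rational number. Every row satisfies the inequality, even after allowing for rounding. For $s\ge18$, we have $\bar q_s=10^{-4}$ and $z_s=p_{s-1}/(1-10^{-4})<5\cdot10^{-5}$. $\square$

### B. Proof of Theorem 2

On a tree, BP with all slots active computes the optimal estimate from the observations within a given distance. It suffices to bound this decoder.

Every BIOS channel $x$ is degraded with respect to the BEC that reveals its input with probability $\tau(x)$. Replace $B$ and $W$ by these erasure channels. Then (1) becomes a recursion for the probability $q_s$ that a bit is known:
$$1-q_s\leftarrow(1-\tau(B))\exp\bigg(-\alpha\sum_{t=s}^{s+\nu}\ \prod_{\substack{t-\nu\le j\le t\\ j\ne s}}q_j\bigg).\tag{15}$$
Here $\alpha=\tau(W)/R\le p_{-1}$, and $q_j=1$ outside $[0,L-1]$.

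We claim that every iterate satisfies
$$q_s\le\bar q_{\min\{s,\,L-1-s\}},\qquad 0\le s<L.\tag{16}$$
This holds initially, since $\tau(B)\le10^{-4}\le\bar q_s$.

For the induction step, reflection symmetry lets us assume that $s\le(L-1)/2$. Since $L\ge2\nu+37$, every index $j\ge0$ occurring in (15) satisfies $j\le L-19$. Hence (16) gives $q_j\le\bar q_j$ for these indices.

If $t\le\nu$, the product in (15) contains all slots $0,\dots,t$ except $s$. It is therefore at most $p_t/(p_{-1}\bar q_s)$. If $t>\nu$, at least $\nu-17$ of its factors are at most $10^{-4}$. For $\nu\ge20$, the magnitude of the exponent in (15) is thus at most
$$z_s+\alpha(\nu+1)10^{-4(\nu-17)}\le z_s+10^{-10}.$$
By Lemma 4, the updated value satisfies
$$1-q_s\ge(1-2\cdot10^{-7})\,e^{-z_s-10^{-10}}\ge1-\bar q_s .$$
This proves (16).

In all but 36 slots, a bit is therefore known with probability at most $10^{-4}$, and its error probability exceeds $0.49$. This proves the BER bound. For the finitely many memories $\nu<20$, the BER is at least $\min_{\nu<20}P_\nu>0$. Hence
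$$R_{\rm BP}\le\tau(W)/1.000002.$$

Finally, $R^*\ge C/\ln2$. For a BEC, $\tau(W)=C/\ln2$. If instead $C/\ln2\ge1-10^{-6}$, then $R_{\rm BP}\le1/1.000002<1-10^{-6}\le R^*$. $\square$

## V. Conclusions

For large block size and memory, the convolutional LDGM ensemble of [1] has a sliding-window BP threshold within $\min\{R^*/3,1/2,2/R^*\}$ of the system capacity. Under condition (2), its predicted error floor is asymptotically exact. Nevertheless, for the uniform source with punctured systematic bits, no memory reaches capacity on a BEC, or on a Gaussian channel of sufficiently high signal-to-noise ratio. Allowing zero columns makes the loss arbitrarily small.

The two bounds on $R_{\rm BP}$ do not meet, and the proved gap is far too small to explain the 1 dB seen in simulations. The exact threshold remains open, as does the existence of a strict gap for strongly biased sources.
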